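# A Tagged-Patient Derivation of the Steady-State Distributions in the Markovian Ambulance Offload-Zone Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zuk and Kirszenblat modelled ambulance ramping as a multi-server queue with three non-preemptive priority levels and an offload zone of fixed size. They found the exact distributions of the length of the ambulance queue and of the time that a delayed ambulance spends in it. We give a short, self-contained proof of their formulas under the same assumptions: steady state, Poisson arrivals, a common exponential treatment time and total traffic intensity below one. The proof follows the position of one waiting patient, whose law is obtained from a Fourier sine series. Each of the two distributions then follows from an observation about the order of admission. No generating function, contour integral or transform inversion is used. We also supply a factor that is needed to pass from delayed ambulances to all arriving ambulances.

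*Key words:* queueing theory; non-preemptive priority; tagged customer; ambulance offload delay

*MSC subject classification:* Primary: 90B22; secondary: 60K25

## 1. Introduction

An ambulance that reaches a full emergency department (ED) cannot leave until someone takes over the care of its patient. An offload zone, known in Australia as an APOT, holds a limited number of such patients and so releases their vehicles. To choose its size, one needs to know how many vehicles remain in the queue and how long they stay there.

Zuk and Kirszenblat [13] answered both questions for a Markovian priority model. Their main result expresses the joint queue-length distribution and the vehicle waiting-time distribution as sums of a pole term and a cut integral [13, equations (21), (22), (26)–(29), (40) and Appendix C]. The derivation starts from Cohen's generating-function solution [3] of the two-dimensional balance equations. This function is continued to the cut plane, and its coefficients are extracted by deforming a contour, as in [12]. The waiting time then requires the distributional form of Little's law, a Laplace inversion and a second contour deformation.

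More is known about the wait for a bed, which is the case of no offload zone. Davis [4] gave an integral formula for its distribution, and Kella and Yechiali [7] derived its transform from a vacation model. Van Vianen, Gabor and van Ommeren [10] avoided transform inversion by counting lattice paths. These marginal results do not give the vehicle queue length, which depends on two priority levels jointly. As noted in [12], the usual distributional law does not supply the joint distribution either, because priority patients overtake.

The present work deals with overtaking by recording the position of a waiting patient, and not only the duration of the wait. The proof has three steps.

1. The number of patients ahead of an intermediate-priority patient is a random walk with a geometric initial law. A sine series writes that law as a mixture of eigenvectors, which gives the law of the walk at every time.
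2. A waiting patient with $j$ patients ahead and $k-1$ of the same level behind exists exactly when the top two levels have $j+k$ patients waiting, at least $k$ of them intermediate. Subtracting two such probabilities gives the joint queue-length distribution.
3. With $M$ offload places, a vehicle carrying an eligible patient is held until the eligible patient who arrived $M$ places earlier has been admitted. This gives the waiting-time distribution.

The ingredients have classical origins. The eigenvector expansion is that of Ledermann and Reuter [8] and Karlin and McGregor [6] for birth-death processes. Step 2 refines the argument behind the distributional form of Little's law, due to Haji and Newell [5] (see also [2]). Step 3 is the familiar relation between lead time and backorder delay in a base-stock inventory system (see, for example, [9]). Our contribution is to notice that the position of one patient determines the joint queue-length distribution, so that a single one-dimensional calculation solves the whole model.

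We treat only the steady state of the model in [13], and only its exact results. We make no claim about the accuracy of the approximations proposed there.

Section 2 describes the model, and Section 3 finds the law of the tagged patient's position. Sections 4 and 5 derive the queue-length and waiting-time distributions. Section 6 lists the resulting measures of performance, and Section 7 concludes. Appendix A rewrites our formulas in the variables of [13].

## 2. Queueing Model

The ED has $N\ge1$ beds, and treatment times are independent and exponential with rate $\mu$. Equivalently, each bed has an independent Poisson clock of rate $\mu$ that discharges its occupant, if there is one. We choose the time unit so that $N\mu=1$.

Patients of high, intermediate and low priority arrive in independent Poisson streams of rates $h=r_{\rm hi}$, $\lambda=r_{\rm med}$ and $r_{\rm lo}\ge0$. We assume that

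$$
r\equiv h+\lambda+r_{\rm lo}<1,
$$

and write $\sigma\equiv h+\lambda$. No bed is idle while a patient waits. Admission is by non-preemptive priority, and is first-in, first-out (FIFO) within each level.

All high-priority patients come by ambulance, and no low-priority patient does. Each intermediate patient comes by ambulance with probability $p$, independently of everything else, and is then called *eligible*. We put $q\equiv1-p$ and $\alpha\equiv p\lambda$. The fraction of ambulances that carry a high-priority patient is $\nu_{\rm hi}=h/(h+\alpha)$, and $\bar\nu_{\rm hi}\equiv1-\nu_{\rm hi}$. We take $h,\lambda,p>0$, as is implicit in the formulas of [13].

The APOT holds the first $M\ge0$ waiting eligible patients and does not affect the order of admission. All other waiting ambulance patients remain in their vehicles.

In steady state, let $H$, $K$ and $A$ be the numbers of waiting high-priority, intermediate and eligible patients, and let $S\equiv H+K$. The length of the ambulance-vehicle queue is

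$$
L=H+(A-M)^+ .
$$

The total number of patients in the system is that of an $M/M/N$ queue. Hence the probability $P_{\rm NW}$ that some bed is free is given by Erlang's formula

$$
\frac1{1-P_{\rm NW}}=1+(1-r)\frac{N!}{(Nr)^N}\sum_{k=0}^{N-1}\frac{(Nr)^k}{k!}.
$$

We write $\Pr^{\rm c}$ for probability conditional on the ED being full. For an arriving patient, this means full just before the arrival.

The variable $S$ rises by one at rate $\sigma$ when the ED is full, and falls by one at rate $1$ when it is positive. Equating the flows between $j$ and $j+1$, and doing the same for $H$, gives

$$
{\Pr}^{\rm c}(S=j)=(1-\sigma)\sigma^j,\qquad {\Pr}^{\rm c}(H=j)=(1-h)h^j . \tag{1}
$$

We use two general facts about stationary queues. First, Poisson arrivals see the stationary distribution (PASTA) [11]. Second, suppose that a stationary stream of rate $\eta$ has epochs $T_n$ and marks $Z_n$. The marks seen from a typical arrival form a stationary sequence, and Campbell's formula [1, Chapter 1] states that

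$$
\mathbb E\sum_{n:\,T_n\le0}f(-T_n,Z_n)=\eta\int_0^\infty \mathbb E f(t,Z)\,dt \tag{2}
$$

for measurable $f\ge0$, where $Z$ is the mark of a typical arrival.

## 3. Tagged Patient

Tag an intermediate patient who arrives at time $0$ and finds the ED full. Let $W$ be the wait for a bed. For $t<W$, let $Q_t$ be the number of waiting patients ahead of the tagged one. These are all the waiting high-priority patients, together with the waiting intermediate patients who arrived earlier.

The ED stays full until time $W$. Thus $Q_t$ rises at rate $h$ and falls at rate $1$, and $W$ is the time of the first downward step from $0$. By PASTA, $Q_0$ has the law of $S$ in (1). The path of $Q$ and the value of $W$ are determined by $Q_0$, the later high-priority arrivals and the bed clocks. *They are therefore independent of the later intermediate arrivals.*

Put $u_j(t)\equiv\Pr^{\rm c}(W>t,\ Q_t=j)$ for $j\ge0$. The row vector $u(t)$ equals $u(0)e^{tB}$, where $B$ is the bounded generator

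$$
(vB)_j=hv_{j-1}-(1+h)v_j+v_{j+1},\qquad v_{-1}\equiv0 .
$$

Define polynomials $\phi_j(x)$ by

$$
\phi_{-1}=0,\qquad \phi_0=1,\qquad \phi_{j+1}=(1+h-x)\phi_j-h\phi_{j-1}.
$$

The recurrence says that the vector $\phi=(\phi_0,\phi_1,\dots)$ satisfies $\phi B=-x\phi$. Set

$$
\beta\equiv\frac{\sigma}{\sqrt h},\qquad x_\theta\equiv1+h-2\sqrt h\cos\theta,\qquad x_*\equiv1+h-\sqrt h\,(\beta+\beta^{-1})=\frac{\lambda(1-\sigma)}{\sigma}.
$$

Solving the recurrence at these points gives, for $0<\theta<\pi$ and $\beta\ne1$ respectively,

$$
\phi_j(x_\theta)=h^{j/2}\,\frac{\sin((j+1)\theta)}{\sin\theta},\qquad
\phi_j(x_*)=h^{j/2}\,\frac{\beta^{j+1}-\beta^{-j-1}}{\beta-\beta^{-1}}. \tag{3}
$$

Finally, define a measure $\rho$ by

$$
\int f\,d\rho\equiv\frac2\pi\int_0^\pi\frac{f(x_\theta)\sin^2\theta}{1-2\beta\cos\theta+\beta^2}\,d\theta+(1-\beta^{-2})^+f(x_*). \tag{4}
$$

The denominator equals $\sin^2\theta+(\beta-\cos\theta)^2$, so $\rho$ is finite. Its support is a compact subset of $(0,\infty)$. This justifies each interchange of sums and integrals below.

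**Lemma 1.** *For all $j\ge0$, we have $\int\phi_j\,d\rho=\sigma^j$.*

*Proof.* By (3), the first term of (4) with $f=\phi_j$ is $h^{j/2}I_j(\beta)$, where

$$
I_j(\beta)\equiv\frac2\pi\int_0^\pi\frac{\sin\theta\,\sin((j+1)\theta)}{1-2\beta\cos\theta+\beta^2}\,d\theta .
$$

For $\beta<1$, the imaginary part of the geometric series $\sum_{n\ge1}\beta^{n-1}e^{in\theta}$ is

$$
\sum_{n\ge1}\beta^{n-1}\sin n\theta=\frac{\sin\theta}{1-2\beta\cos\theta+\beta^2}.
$$

Orthogonality of the sines gives $I_j(\beta)=\beta^j$. This extends to $\beta=1$, because the integrand of $I_j$ is bounded by $j+1$ in absolute value.

For $\beta>1$, we have $I_j(\beta)=\beta^{-2}I_j(1/\beta)=\beta^{-j-2}$. By (3), the atom adds $h^{j/2}(\beta^j-\beta^{-j-2})$. In every case, the total is $h^{j/2}\beta^j=\sigma^j$. ∎

**Lemma 2.** *For all $j\ge0$ and $t\ge0$,*

$$
u_j(t)=(1-\sigma)\int e^{-xt}\phi_j(x)\,d\rho(x), \tag{5}
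$$

$$
{\Pr}^{\rm c}(W>t)=(1-\sigma)\int e^{-xt}\,\frac{d\rho(x)}{x}. \tag{6}
$$

*Proof.* By (1) and Lemma 1, $u(0)=(1-\sigma)\int\phi\,d\rho$. Since $B$ is tridiagonal and $\phi B=-x\phi$, we get $u(0)B^n=(1-\sigma)\int(-x)^n\phi\,d\rho$ in each coordinate. Summing the exponential series gives (5).

The wait is finite because $h<1$, and it ends at rate $1$ from position $0$. Its density is therefore $u_0$, and integrating this from $t$ to $\infty$ gives (6). ∎

Equation (6) is Davis's formula [4]. The excluded case $h=0$ can be handled in the same way: there $\phi_j=(1-x)^j$, and Lemma 1 holds with $\rho$ the unit mass at $1-\sigma$.

## 4. Ambulance Queue Length

**Theorem 1.** *In the stationary model of Section 2, the distribution $P^{\rm c}_{\rm amb}(\ell,m)\equiv\Pr^{\rm c}(H=\ell,\ A=m)$ is given, for all $\ell,m\ge0$, by*

$$
P^{\rm c}_{\rm amb}(\ell,m)=(1-\sigma)\int\big[(\lambda+x)\phi_\ell(x)-\lambda\phi_{\ell-1}(x)\big]\frac{\alpha^m}{(\alpha+x)^{m+1}}\,d\rho(x). \tag{7}
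$$

*For every APOT size $M\ge0$ and every $n\ge0$, the ambulance-vehicle queue satisfies*

$$
\Pr(L=n)=P_{\rm NW}\,\delta_{n0}+(1-P_{\rm NW})\Big[\sum_{m=0}^MP^{\rm c}_{\rm amb}(n,m)+\sum_{i=1}^nP^{\rm c}_{\rm amb}(n-i,M+i)\Big]. \tag{8}
$$

*Proof.* Write $y\equiv\lambda/(\lambda+x)$. We first show that, for $j,k\ge0$,

$$
R(j,k)\equiv{\Pr}^{\rm c}(S=j+k,\ K\ge k)=(1-\sigma)\int\phi_j\,y^k\,d\rho . \tag{9}
$$

For $k=0$, this is (1) and Lemma 1.

For $k\ge1$, the event in (9) occurs exactly when some waiting intermediate patient has $j$ patients ahead and $k-1$ intermediate patients behind. There is at most one such patient. By FIFO, the intermediate patients behind are precisely those who have arrived since.

Intermediate patients who find the ED full arrive at rate $\lambda(1-P_{\rm NW})$. By the independence noted in Section 3, one who arrived $t$ time units ago fits the description with probability

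$$
u_j(t)\,e^{-\lambda t}\frac{(\lambda t)^{k-1}}{(k-1)!}.
$$

The event implies that the ED is full. Applying (2) and dividing by $1-P_{\rm NW}$ therefore gives

$$
R(j,k)=\int_0^\infty u_j(t)\,\frac{\lambda^kt^{k-1}e^{-\lambda t}}{(k-1)!}\,dt .
$$

Substituting (5) turns $e^{-xt}$ into $y^k$, which proves (9).

Next, the event $\{H=\ell,\ K=k\}$ is $\{S=\ell+k,\ K\ge k\}$ with $\{S=\ell+k,\ K\ge k+1\}$ removed. The removed event is empty when $\ell=0$, in agreement with $\phi_{-1}=0$. Hence

$$
{\Pr}^{\rm c}(H=\ell,\ K=k)=R(\ell,k)-R(\ell-1,k+1)=(1-\sigma)\int(\phi_\ell-y\phi_{\ell-1})\,y^k\,d\rho . \tag{10}
$$

The mode of arrival does not affect admissions. So, given a full ED with $H=\ell$ and $K=k$, the number $A$ is binomial with parameters $k$ and $p$. Equation (7) now follows from (10) and

$$
\sum_{k\ge m}\binom kmp^mq^{k-m}y^k=\frac{(py)^m}{(1-qy)^{m+1}}=\frac{(\lambda+x)\,\alpha^m}{(\alpha+x)^{m+1}}.
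$$

Finally, (8) lists the pairs $(H,A)$ for which $H+(A-M)^+=n$, and uses the fact that $L=0$ when a bed is free. ∎

## 5. Ambulance Waiting Time

Let $V$ be the time that a typical eligible patient spends waiting in the vehicle. Let $D$ be the waiting time of a typical arriving ambulance, of either priority level. Let $\chi\equiv\Pr^{\rm c}(A\ge M)$ be the conditional probability that the APOT is full.

**Theorem 2.** *In the stationary model of Section 2, for every $M\ge0$ and $t\ge0$, we have $\chi=\Pr^{\rm c}(V>0)$, and $\bar F^{(M)}_{\rm med}(t)\equiv\Pr(V>t\mid V>0)$ satisfies*

$$
\chi\,\bar F^{(M)}_{\rm med}(t)={\Pr}^{\rm c}(V>t)=(1-\sigma)\int e^{-xt}\Big(\frac{\alpha}{\alpha+x}\Big)^M\frac{d\rho(x)}{x}. \tag{11}
$$

*A delayed ambulance has the waiting-time distribution*

$$
\Pr(D>t\mid D>0)=\frac{\nu_{\rm hi}\,e^{-(1-h)t}+\chi\bar\nu_{\rm hi}\,\bar F^{(M)}_{\rm med}(t)}{\nu_{\rm hi}+\chi\bar\nu_{\rm hi}}, \tag{12}
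$$

*and the probability of delay is*

$$
\Pr(D>0)=(1-P_{\rm NW})(\nu_{\rm hi}+\chi\bar\nu_{\rm hi}). \tag{13}
$$

*Proof.* Number the eligible patients in order of arrival. Let $T_n$ be the arrival time of patient $n$, let $W_n\ge0$ be the wait for a bed, and let $V_n$ be the wait in the vehicle.

Consider a time after $T_{n+M}$. If patient $n$ is still waiting, then so are patients $n+1,\dots,n+M$, and patient $n+M$ is outside the first $M$ places. If patient $n$ has been admitted, then so have all earlier eligible patients, and patient $n+M$ is in a bed or in the APOT. Therefore

$$
V_{n+M}=(W_n-\Gamma)^+,\qquad \Gamma\equiv T_{n+M}-T_n .
$$

For a typical eligible patient $n$, the variable $\Gamma$ is a sum of $M$ independent exponential variables of rate $\alpha$. It is independent of $W_n$, by Section 3. Stationarity, PASTA and (6) give

$$
\Pr(V>t)=\Pr(W_n>t+\Gamma)=(1-P_{\rm NW})(1-\sigma)\int e^{-xt}\,\mathbb E\big[e^{-x\Gamma}\big]\frac{d\rho(x)}{x},
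$$

and $\mathbb E[e^{-x\Gamma}]=(\alpha/(\alpha+x))^M$. An eligible patient has $V>0$ exactly when the ED is full and $A\ge M$ just before the arrival. By PASTA, $\Pr^{\rm c}(V>0)=\chi$, and (11) follows.

A high-priority patient who finds the ED full waits for $H+1$ completions. By (1), this is a geometric sum of unit exponential variables, which is exponential with rate $1-h$. Averaging over the two kinds of ambulance gives

$$
\Pr(D>t)=(1-P_{\rm NW})\Big[\nu_{\rm hi}\,e^{-(1-h)t}+\chi\bar\nu_{\rm hi}\,\bar F^{(M)}_{\rm med}(t)\Big],
$$

which is equivalent to (12) and (13). ∎

Equation (12) is equation (40) of [13]. Equations (41) and (42) of that paper remove the conditioning by multiplying by $1-P_{\rm NW}$ alone. To describe a typical arriving ambulance, they need the further factor $\nu_{\rm hi}+\chi\bar\nu_{\rm hi}$ in (13), which is less than one when $M\ge1$. This factor accounts for the ambulances that find the ED full but unload into the APOT at once.

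## 6. Results

The law of $A$ does not depend on $M$. Setting $t=0$ and $M=m$ in (11) therefore gives, for every $m\ge0$,

$$
{\Pr}^{\rm c}(A\ge m)=(1-\sigma)\int\Big(\frac{\alpha}{\alpha+x}\Big)^m\frac{d\rho(x)}{x}. \tag{14}
$$

This determines the distribution of the APOT occupancy $\min(A,M)$. Summing (14) over $m>M$ and using (1), we obtain the mean vehicle queue length

$$
\mathbb EL=(1-P_{\rm NW})\left[\frac h{1-h}+(1-\sigma)\int\frac{\alpha}{x^2}\Big(\frac{\alpha}{\alpha+x}\Big)^Md\rho(x)\right]. \tag{15}
$$

The offload delay rate of [13], in ambulance days lost per thirty-day month, is $30\,\mathbb EL$. The finite-sum form in [13, equation (32)] follows from the identity $(A-M)^+=A-M+(M-A)^+$ and from

$$
\mathbb E^{\rm c}A=p\,(\mathbb E^{\rm c}S-\mathbb E^{\rm c}H)=\frac{\alpha}{(1-\sigma)(1-h)}.
$$

Equation (15) shows that the part of the delay rate that depends on $M$ is a positive mixture of decreasing geometric sequences. The exponential ansatz of [13] replaces this mixture by a single geometric sequence.

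## 7. Conclusions

The exact steady-state distributions of the Markovian offload-zone model all follow from the law (5) of one patient's position. Looking back over $k$ intermediate arrivals gives the joint queue length, and looking back over $M$ eligible arrivals gives the vehicle waiting time. The pole and the cut of the original solution appear as the atom and the density of one measure.

The argument depends on the common treatment rate, which makes the position a one-dimensional walk, and on FIFO admission within the intermediate level. It does not cover unequal treatment rates, or rules that favour the waiting room over the APOT.

## Appendix A. Pole and Cut Contributions

This appendix only changes variables, to confirm that (7) and (11) are the formulas of [13]. The constants used there are

$$
\gamma=4\sqrt h,\qquad x_{\rm dif}=\frac\gamma\lambda,\qquad c=\frac{(1-\sqrt h)^2}{\gamma},\qquad a_q=c+\frac\alpha\gamma,\qquad b=\frac{\beta+\beta^{-1}}4-\frac12 .
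$$

**Cut terms.** Put $u=\sin^2(\theta/2)$ and $C_\ell(u)=\sin(\ell\theta)/\sin\theta$. Then

$$
x_\theta=\gamma(u+c),\qquad w\equiv\frac{\lambda}{\alpha+x_\theta}=\frac1{x_{\rm dif}(u+a_q)},\qquad \phi_{\ell-1}(x_\theta)=h^{(\ell-1)/2}C_\ell(u).
$$

Since $1-2\beta\cos\theta+\beta^2=4\beta(u+b)$, the continuous part of $\rho$ is

$$
d\rho_{\rm cut}=\frac{\gamma}{2\pi\sigma}\,\frac{\sqrt{u(1-u)}}{u+b}\,du,\qquad 0<u<1 .
$$

Consequently,

$$
\Lambda_q(\ell,m)\equiv(1-\sigma)\int\phi_{\ell-1}w^m\,d\rho_{\rm cut}
=\frac{2(1-\sigma)}{\pi\sigma}\,\frac{h^{\ell/2}}{x_{\rm dif}^m}\int_0^1\frac{\sqrt{u(1-u)}\;C_\ell(u)}{(u+a_q)^m(u+b)}\,du ,
$$

which becomes [13, equation (22)] on setting $u=\cos^2(\pi\tau/2)$. The integrand of (7) equals $p^mw^m[(1+qw)\phi_\ell-w\phi_{\ell-1}]$, so the continuous part contributes

$$
P^{\rm c}_{\rm cut}(\ell,m)=p^m\big[\Lambda_q(\ell+1,m)-\Lambda_q(\ell,m+1)+q\Lambda_q(\ell+1,m+1)\big].
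$$

In (11), we have $\alpha/(\alpha+x)=pw$, and the continuous part contributes

$$
\bar F^{(M)}_{\rm cut}(t)=\frac{(1-\sigma)(p/x_{\rm dif})^M}{2\pi\sigma\chi}\,e^{-\gamma ct}\int_0^1\frac{\sqrt{u(1-u)}\;e^{-\gamma ut}}{(u+a_q)^M(u+b)(u+c)}\,du .
$$

**Pole terms.** The atom at $x_*$ has mass $(1-h/\sigma^2)^+$. When it is present, the definition of $x_*$ and (3) give

$$
\lambda+x_*=\frac\lambda\sigma,\qquad \alpha+x_*=\frac{\lambda(1-q\sigma)}{\sigma},\qquad \phi_\ell(x_*)-\sigma\phi_{\ell-1}(x_*)=\Big(\frac h\sigma\Big)^\ell .
$$

Its contributions to (7) and to $\bar F^{(M)}_{\rm med}$ are therefore

$$
P^{\rm c}_{\rm pol}(\ell,m)=\frac{(1-\sigma)(p\sigma)^m}{(1-q\sigma)^{m+1}}\Big(1-\frac h{\sigma^2}\Big)^+\Big(\frac h\sigma\Big)^\ell,
$$

$$
\bar F^{(M)}_{\rm pol}(t)=\frac{p^M\sigma^{M-1}(\sigma^2-h)^+}{\chi\,\lambda\,(1-q\sigma)^M}\,e^{-\lambda(1-\sigma)t/\sigma}.
$$

These four contributions agree with equations (21) and (26) and the survival functions in Appendix C of [13]. Physical time units are restored by replacing $t$ with $N\mu t$.
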